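# Exact Fisher consistency regions and optimal risk bounds for robust multicategory support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Truncating the hinge loss is a standard way to protect a support vector machine (SVM) from outliers. For problems with $k\ge3$ classes, Zhang, Pham, Fu and Liu proposed two truncated angle-based SVMs. They stated that the first is Fisher consistent for every mixing weight $\gamma\le1/2$ and every truncation location $s\le0$. In this paper, we show that this range is too large, and we determine the exact range for arbitrary concave transformations of the hinge terms. At the recommended truncation the condition is $\gamma\le1/k$, and for $\gamma=1/2$ a theoretical minimizer can exceed the Bayes error by $1-2/k$. We then obtain the best possible inequality between excess misclassification error and excess surrogate risk, on the whole consistent region of the first classifier and for all parameters of the second. Finally, we show that $\gamma\le1/2$ is the exact range for the difference convex algorithm started at zero. Its iterates satisfy a sharp risk bound, and they are consistent in kernel learning even for parameters at which the global minimizer is not.

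**Keywords** Comparison inequality · Difference convex algorithm · Fisher consistency · Truncated hinge loss

**Mathematics Subject Classification** 62H30 · 90C26

## 1 Introduction

Margin-based classifiers such as the support vector machine (SVM, [5]) replace the misclassification loss by a surrogate that is easier to minimize. The basic requirement on a surrogate is Fisher consistency: its population minimizer should give the Bayes rule. A stronger, quantitative guarantee is a comparison inequality, which bounds the excess misclassification error in terms of the excess surrogate risk. For binary problems the optimal inequality was found in [3], and a general framework was given in [16].

With more than two classes, consistency is delicate [10]. The multicategory SVM (MSVM) of [9] is Fisher consistent, whereas that of [6] is not. Liu and Yuan [12] combined two hinge terms with weights $\gamma$ and $1-\gamma$, and proved consistency for $\gamma\le1/2$. This reinforced loss was carried over in [23] to the angle-based framework of [22].

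These losses are unbounded, so a few outliers can dominate the fit. Wu and Liu [20] truncated the loss of [6] at a location $s\le0$, and showed that the result is Fisher consistent exactly when $s\ge-1/(k-1)$; see also [11]. Zhang et al. [24] proposed two robust angle-based MSVMs, computed by the difference convex algorithm (DCA, [8]). The first truncates the reinforced loss, and the second is the angle-based form of the loss in [20]. Their Theorem 1 states that the first is Fisher consistent for $\gamma\le1/2$ and $s\le0$, and the second for $-1/(k-1)\le s\le0$.

Later work treated matrix predictors [15], adaptive weighting [7], and concave transformations of convex losses, with consistency results for binary problems [19]. Comparison inequalities are known for the loss of [9] and other convex hinge-type losses [1,17]. The closest quantitative results that we know are those of Awasthi et al. [2]. In our notation, they give a linear inequality with constant one at $s=0$, for the second loss and for the first loss with $\gamma=0$.

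In this paper, we correct and strengthen Theorem 1 of [24] in three ways.

1. We give a necessary and sufficient condition for Fisher consistency of the first loss, with truncation replaced by arbitrary concave transformations. The statement in [24] fails at $\gamma=1/2$ whenever $k\ge3$ and $s>-(k-1)$. We also find the exact worst-case error when consistency fails.
2. We compute the optimal comparison function for every consistent member of the first family and for every member of the second.
3. We prove that the DCA started at zero is Fisher consistent exactly for $\gamma\le1/2$, whatever the truncation location. We give a sharp bound for inexact iterations and a consistency theorem for the iterates computed from data. This bears on the question about DCA solutions raised at the end of [24].

Section 2 defines the losses, and Sect. 3 describes the DCA iterations. The results are stated in Sect. 4 and illustrated in Sect. 5. Section 6 discusses what remains open. The proofs are in the Appendix.

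## 2 Methodology

We recall the angle-based framework in Sect. 2.1, and define the two families of losses in Sect. 2.2.

### 2.1 Review of angle-based classification

Let $Y\in\{1,\dots,k\}$, with $k\ge3$ throughout. Let $W_1,\dots,W_k$ be the unit vertices of a centered regular simplex in $\mathbb R^{k-1}$. A classification function $f$ has functional margins $u_j=\langle f(x),W_j\rangle$. The map $f(x)\mapsto u$ is a linear bijection from $\mathbb R^{k-1}$ onto $\{u\in\mathbb R^k:\sum_ju_j=0\}$, and we identify the two. The prediction $\hat y$ is the class with the largest margin. Ties go to the smallest index, although all our upper bounds on the error hold for any tie-breaking rule.

Let $p=p(x)$ be the vector of class conditional probabilities, and put $p_{\max}=\max_jp_j$ and $\delta_j=p_{\max}-p_j$. For a loss $\phi$, define
$$S_p(u)=\sum_yp_y\phi(u,y),\qquad S_p^*=\inf_uS_p(u),\qquad r_p(u)=S_p(u)-S_p^*.$$
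The infimum is attained for all losses considered here. We call $\phi$ *Fisher consistent* if, for every $p$ and every minimizer $u$ of $S_p$, each class $j$ with largest margin has $\delta_j=0$.

The excess error and the excess surrogate risk of $f$ are
$$\mathcal E(f)=E\{\delta_{\hat y(X)}(X)\},\qquad \mathcal E_\phi(f)=E\{r_{p(X)}(f(X))\}.\tag{1}$$
A *theoretical minimizer* is an $f$ with $\mathcal E_\phi(f)=0$. Following [3,16], define the *optimal comparison function*
$$\Psi(\delta)=\inf\{\mathcal E_\phi(f):\mathcal E(f)=\delta\},\qquad 0\le\delta\le1,\tag{2}$$
where the infimum is over all predictor spaces, distributions and measurable $f$. It is the largest function for which $\Psi(\mathcal E(f))\le\mathcal E_\phi(f)$ always holds. It is convex, because two examples can be mixed on the disjoint union of their predictor spaces.

### 2.2 Robust angle-based losses

Let $\rho_1,\rho_2,\rho$ be concave nondecreasing functions on $[0,\infty)$ that vanish at zero and are positive elsewhere. For $\gamma\in[0,1]$, consider
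$$\phi_1(u,y)=\gamma\rho_1([k-1-u_y]_+)+(1-\gamma)\sum_{j\ne y}\rho_2([1+u_j]_+),\tag{3}$$
$$\phi_2(u,y)=\rho\big([1-\min_{j\ne y}(u_y-u_j)]_+\big).\tag{4}$$
Composing a concave function with a convex loss is the robustification device studied in [19]. Identity transformations give the convex losses of [23] and [6]. The two losses of [24], which we call the *truncated losses*, correspond to
$$\rho_1(x)=\min\{x,(k-1)(1-s)\},\qquad \rho_2(x)=\rho(x)=\min\{x,1-s\},\qquad s\le0.\tag{5}$$
The value recommended in [24] is $s=-1/(k-1)$. Smooth choices such as $1-e^{-x}$ and $\log(1+x)$ are also covered.

Our results for $\phi_1$ are expressed through
$$\alpha=\gamma\rho_1(k),\qquad\beta=(1-\gamma)\rho_2(k),\qquad w=\alpha+\beta,\qquad\delta_0=\frac{[\alpha-\beta]_+}{w}.\tag{6}$$

## 3 Iterations of the difference convex algorithm

In this section, $\phi_1$ is the truncated loss. It equals $G-H$, where
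$$G(u,y)=\gamma[k-1-u_y]_++(1-\gamma)\sum_{j\ne y}[1+u_j]_+,$$
$$H(u,y)=\gamma[(k-1)s-u_y]_++(1-\gamma)\sum_{j\ne y}[s+u_j]_+.$$
The DCA linearizes $H$ at the current margins $u'$. We take slope zero at the kink of each hinge, which gives
$$\begin{aligned}\phi_1(u,y\mid u')=G(u,y)&-\gamma I\{u_y'<(k-1)s\}\{(k-1)s-u_y\}\\&-(1-\gamma)\sum_{j\ne y}I\{u_j'>-s\}(s+u_j).\end{aligned}\tag{7}$$
This function is convex in $u$, is at least $\phi_1(u,y)$, and equals it at $u=u'$. We always start at zero, so the first subproblem uses the convex loss $G$.

For kernel learning, let $\mathcal H$ be a reproducing kernel Hilbert space, and let $\|f\|^2=\sum_q\|f_q\|_{\mathcal H}^2$ on $\mathcal H^{k-1}$. Write $P_n$ for the average over $n$ independent observations. The objective is $O_n(f)=P_n\phi_1(f(X),Y)+\lambda\|f\|^2$, and the iterates are
$$\hat f^0=0,\qquad \hat f^t=\operatorname*{argmin}_{f\in\mathcal H^{k-1}}\Big\{P_n\phi_1\big(f(X),Y\mid\hat f^{t-1}(X)\big)+\lambda\|f\|^2\Big\}.\tag{8}$$

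At the population level, put $Q_p(u\mid u')=\sum_yp_y\phi_1(u,y\mid u')$. For any measurable sequence $f^0=0,f^1,f^2,\dots$, define the error of step $t$ by
$$\varepsilon_t=E\Big\{Q_{p(X)}\big(f^t(X)\mid f^{t-1}(X)\big)-\min_uQ_{p(X)}\big(u\mid f^{t-1}(X)\big)\Big\}.\tag{9}$$
This is the excess risk in the $t$th convex subproblem. It includes approximation, estimation and optimization errors.

## 4 Statistical properties

We first characterize Fisher consistency, then compute the comparison functions, and finally study the DCA.

### 4.1 The exact region of Fisher consistency

**Theorem 1** *The loss $\phi_1$ is Fisher consistent if and only if*
$$\gamma\rho_1(k)\le(1-\gamma)\rho_2(k).$$
*For the truncated loss, this condition is $\gamma\le\gamma_*$, where*
$$\gamma_*=\begin{cases}1/k,&-1/(k-1)\le s\le0,\\ (1-s)/(k+1-s),&-(k-1)\le s\le-1/(k-1),\\ 1/2,&s\le-(k-1).\end{cases}\tag{10}$$
*The largest excess error of a theoretical minimizer, over all distributions, equals $\delta_0$. When the condition fails, there are two probability vectors with different unique Bayes classes whose conditional losses have the same set of minimizers.*

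By the last statement, neither another prediction rule nor a rule for choosing from the set of minimizers can restore consistency. For $\gamma=1/2$ and $-1/(k-1)\le s\le0$, we have $\delta_0=1-2/k$.

The gap in [24] is in the third step of the proof. That step lowers a margin in $(-1,k-1]$, raises a margin below $-1$, and asserts that the conditional loss decreases. However, the second truncated hinge is flat above $-s$, so lowering a margin there need not save anything. Theorem 1 also suggests a repair: whenever $\rho_1=\rho_2$, the exact condition is $\gamma\le1/2$.

### 4.2 Optimal comparison inequalities

Put $\Lambda(\delta)=\max\{\beta,w/2\}[\delta-\delta_0]_+$, which equals $\beta\delta$ in the consistent case. For $1\le i\le k-1$, put
$$\ell_i=\gamma\rho_1\Big(\frac{ki}{i+1}\Big)+(1-\gamma)\,i\,\rho_2\Big(\frac{k}{i+1}\Big),\qquad d_i=i\ell_i-(i-1)w.\tag{11}$$

**Theorem 2** *The optimal comparison function of $\phi_1$ has the following properties.*

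*(a) For all parameters, $\Lambda/k\le\Psi\le\Lambda$. If $\rho_2(k/2)=\rho_2(k)$, then $\Psi=\Lambda$.*

*(b) If $\phi_1$ is Fisher consistent, then $S_p^*=w(1-p_{\max})$, and $\Psi$ is the lower convex envelope of the points*
$$(0,0),\qquad(1,\beta),\qquad(1/i,\ d_i/i),\quad i=1,\dots,k-1.$$
*Hence the largest $c$ for which $c\,\mathcal E(f)\le\mathcal E_{\phi_1}(f)$ always holds is $\min\{\beta,d_1,\dots,d_{k-1}\}$. For the truncated loss with $\gamma\le\gamma_*$,*
$$c=\min\Big\{(1-\gamma)\min(k,1-s),\ \min_{1\le i\le k-1}\Big(\frac k{i+1}+(i-1)(1-\gamma)[k-1+s]_+\Big)\Big\}.\tag{12}$$

For the truncated loss, the equality in (a) holds whenever $s\ge1-k/2$. This includes both truncation locations used in [24], for every $\gamma\in[0,1]$.

In the consistent case, the minimal surrogate risk is $w$ times the Bayes error, so $c/w$ is a natural scale-free constant. It equals $1/k$ for the convex loss, but is at least $1/2$ when $s\ge1-k/2$. Thus truncation narrows the admissible range of $\gamma$, and inside that range it removes the loss of a factor of order $k$.

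**Theorem 3** *Let $\pi=1-\rho(1)/\rho(2)$. The optimal comparison function of $\phi_2$ is*
$$\Psi(\delta)=\rho(2)\times\begin{cases}\max\big\{(1-(k-1)\pi)\delta,\ \delta-\pi\big\},&\pi\le1/k,\\[2pt] \big[\max\{\delta,(1+\delta)/k\}-\pi\big]_+,&\pi>1/k.\end{cases}$$
*In particular, $\phi_2$ is Fisher consistent if and only if $\pi\le1/k$. Otherwise the largest excess error of a theoretical minimizer is $\min\{\pi,k\pi-1\}$.*

For the truncated loss, $\pi\le1/k$ is the condition $s\ge-1/(k-1)$ of [20]. The new content is the comparison function, which in this range gives
$$\mathcal E_{\phi_2}(f)\ge\max\big\{(1+(k-2)s)\,\mathcal E(f),\ (1-s)\mathcal E(f)+s\big\}.$$
At $s=0$ this is the inequality of [2]. At the recommended $s=-1/(k-1)$, the best linear constant is $1/(k-1)$.

### 4.3 Consistency of the difference convex algorithm

Theorem 1 concerns global minimizers. The next two theorems show that the iterates of Sect. 3 behave better. In both, $\phi_1$ is the truncated loss with any $s\le0$.

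**Theorem 4** *Let $f^0=0,f^1,\dots,f^T$ be measurable, with $T\ge1$.*

*(a) If $\gamma\le1/2$, then for every distribution,*
$$\min\{1,(1-\gamma)(1-s)\}\ \mathcal E(f^T)\le\varepsilon_1+\dots+\varepsilon_T.\tag{13}$$
*For each $k$, $\gamma$ and $s$, no larger constant is valid for all $T$.*

*(b) For any $\gamma\in[0,1]$, the largest possible value of $\mathcal E(f^T)$ when $\varepsilon_1=\dots=\varepsilon_T=0$ is $[2\gamma-1]_+$. Thus the exact population iterates always give the Bayes rule if and only if $\gamma\le1/2$.*

The constant in (13) is at least $1/2$ and does not depend on $k$. Related Fisher consistency results for adaptively weighted classifiers, which also refit a convex problem starting from an initial fit, appear in [7,21].

**Theorem 5** *Suppose that $\mathcal H$ is separable, has a bounded measurable kernel, and is dense in $L_1(P_X)$. Suppose also that the Bayes class is almost surely unique, and that $\lambda\to0$ and $n\lambda\to\infty$.*

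*(a) If $\gamma\le1/2$, then $\mathcal E(\hat f^T)\to0$ in probability for every fixed $T\ge1$.*

*(b) If $\gamma\le\gamma_*$, then $\sup\{\mathcal E(f):O_n(f)\le O_n(\hat f^1)\}\to0$ in probability. This covers all iterates $\hat f^t$, $t\ge1$, simultaneously, and all global minimizers of $O_n$.*

*(c) If $\gamma>\gamma_*$ and $0<\delta<\delta_0$, there is a distribution satisfying the assumptions for which, with probability tending to one, every global minimizer of $O_n$ has excess error at least $\delta$.*

For $\gamma_*<\gamma\le1/2$, therefore, any fixed number of DCA steps is consistent, while exact minimization of the same objective is not.

## 5 Numerical illustrations

The values in this section are exact evaluations of the formulas above.

Take $k=3$, $\gamma=1/2$, the recommended $s=-1/2$, and $p=(0.55,0.40,0.05)$. The margins $(2,-1,-1)$ predict the Bayes class and have conditional loss $1.0125$. The margins $(2,3,-5)$ predict class 2. Their losses for the three labels are $0.75$, $0.75$ and $3$, so their conditional loss is $0.8625$. This is the global minimum, because every $u$ satisfies
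$$S_p(u)\ge\sum_l\min\{\alpha p_l,\beta(1-p_l)\}=0.3375+0.45+0.075=0.8625.$$
Hence the failure of consistency requires neither tied margins nor zero probabilities.

Table 1 shows the effect of the truncation location for ten classes.

**Table 1** Exact constants for the truncated losses with $k=10$

| $s$ | $0$ | $-1/9$ | $-4$ | $-8$ | $\le-9$ |
|---|---|---|---|---|---|
| Threshold $\gamma_*$ for $\phi_1$ | 1/10 | 1/10 | 1/3 | 9/19 | 1/2 |
| Worst excess error $\delta_0$ at $\gamma=1/2$ | 4/5 | 4/5 | 1/3 | 1/19 | 0 |
| Constant $c/w$ at $\gamma=0$ | 1 | 1 | 1 | 13/27 | 1/10 |
| Best linear constant for $\phi_2$ | 1 | 1/9 | 0 | 0 | 0 |

## 6 Discussion

In this paper, we have determined when robust angle-based MSVMs are Fisher consistent, and the optimal comparison inequality whenever they are. At the usual truncation locations, global minimization of the first loss calls for $\gamma\le1/k$ or for equal caps on the two hinge terms. A fixed number of DCA steps from zero can use any $\gamma\le1/2$.

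Two questions are left open. When $\phi_1$ is inconsistent and $\rho_2(k/2)<\rho_2(k)$, we find the zero set of $\Psi$ exactly, but its positive values only within a factor $k$. For $\gamma_*<\gamma\le1/2$, we do not know whether the sample DCA remains consistent when it is run to convergence.

## Appendix

For $\phi_1$ we use the coordinates $z_j=(1+u_j)/k$, which range over $\mathcal Z=\{z\in\mathbb R^k:\sum_jz_j=1\}$. A largest coordinate of $z\in\mathcal Z$ is at least $1/k$. Let $\bar z$ be $z$ with each coordinate clipped to $[0,1]$. Then $\sum_j\bar z_j\ge1$, since either some $z_j\ge1$ or $\bar z\ge z$. Write $e_j$ for the $j$th unit vector and $\mathbf 1_N$ for the indicator vector of a set $N$.

Put $\theta=\beta/w$ and
$$A(x)=\gamma\rho_1(k[1-x]_+),\qquad B(x)=(1-\gamma)\rho_2(k[x]_+),\qquad g_l=p_lA+(1-p_l)B.$$
Then $\phi_1(z,y)=A(z_y)+\sum_{j\ne y}B(z_j)$ and $S_p(z)=\sum_lg_l(z_l)$. We use these formulas on all of $\mathbb R^k$, while $S_p^*$ remains the infimum over $\mathcal Z$.

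Each $g_l$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[1,\infty)$. The functions $A$, $B$ and $g_l$ are concave on each closed interval between consecutive integers. Also $g_l(0)=\alpha p_l$ and $g_l(1)=\beta(1-p_l)$. It follows that
$$S_p(z)\ge S_p(\bar z),\qquad S_p(\mathbf 1_N)=\alpha+w\sum_{l\in N}(\theta-p_l),\qquad S_p(e_j)=w(1-p_j).\tag{14}$$

We bound $\Psi$ in the usual way [3]. If $\psi$ is continuous and convex, and $r_p\ge\psi(\delta_j)$ whenever class $j$ has a largest margin, then Jensen's inequality gives $\Psi\ge\psi$. Conversely, if class 1 has a largest margin at $z$, a one-point predictor space gives $\Psi(\delta_1)\le r_p(z)$.

### Proof of Theorem 1

We need two lemmas. The first uses systematic sampling [13]. A reduction to integer points was used for a convex multiclass hinge loss in [18].

**Lemma 1** *For each $z\in\mathcal Z$ there is a random integer vector $V\in\mathcal Z$ with $EV=z$ and $V_l\in\{\lfloor z_l\rfloor,\lceil z_l\rceil\}$. It satisfies $S_p(z)\ge ES_p(V)$. Moreover, $S_p^*$ is attained at an integer point.*

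*Proof* Let $c_0=0$ and $c_l=z_1+\dots+z_l$, and let $U$ be uniform on $[0,1)$. Set $V_l=\lfloor c_l+U\rfloor-\lfloor c_{l-1}+U\rfloor$. Each $V_l$ is the floor or ceiling of $z_l$, the coordinates sum to one, and $EV=z$ because $E\lfloor c+U\rfloor=c$. Concavity between integers gives $g_l(z_l)\ge Eg_l(V_l)$.

Thus the infimum may be taken over integer points. If such a point has a coordinate at least 2, it also has a negative coordinate, and moving one unit from the former to the latter does not increase $S_p$. So it suffices to consider the finitely many integer points of $\mathcal Z$ with all coordinates at most 1. □

**Lemma 2** *Let $\Delta_j=w[\min(\theta,p_{\max})-p_j]_+$. Then $\Delta_j\ge\Lambda(\delta_j)$, and for all $z\in\mathcal Z$ and all $j$,*
$$r_p(z)\ge\Delta_j\bar z_j+J(z),\qquad J(z)=\sum_l(1-p_l)\{B(\bar z_l)-\beta\bar z_l\}\ge0.\tag{15}$$

*Proof* Let $v\in\mathcal Z$ be an integer point with $v_j\ge1$. If $v_j$ is its only positive coordinate, then (14) gives $S_p(v)\ge w(1-p_j)$ and $S_p^*\le w(1-p_{\max})$. Hence $r_p(v)\ge w\delta_j$.

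Otherwise, the negative coordinates of $v$ sum to at most $-v_j$. Set $v_j$ to zero, and raise negative coordinates by a total of $v_j$ without making any positive. The new point is in $\mathcal Z$, and $S_p$ has fallen by at least $g_j(1)-g_j(0)=w(\theta-p_j)$. In both cases $r_p(v)\ge\Delta_j$.

Now take $V$ from Lemma 1. Since $\operatorname{pr}(V_j\ge1)=\bar z_j$, we have $Er_p(V)\ge\Delta_j\bar z_j$. All differences $A(z_l)-EA(V_l)$ and $B(z_l)-EB(V_l)$ are nonnegative. The latter equals $B(z_l)-\beta z_l$ when $z_l\in[0,1]$, and the other coordinates contribute zero to $J$. Hence $S_p(z)-ES_p(V)\ge J(z)\ge0$, which proves (15).

For the first assertion we may assume $\delta_j>0$. Then $p_j\le(1-\delta_j)/2$, so
$$w(\theta-p_j)\ge\tfrac12(w\delta_j+\beta-\alpha).$$
If $\alpha\le\beta$, the right side is $\beta\delta_j+(\beta-\alpha)(1-\delta_j)/2\ge\beta\delta_j$. If $\alpha>\beta$, it is $w(\delta_j-\delta_0)/2$. Since also $w\delta_j\ge\Lambda(\delta_j)$, we get $\Delta_j\ge\Lambda(\delta_j)$. □

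We now prove the theorem. If $z_j$ is a largest coordinate, Lemma 2 gives
$$r_p(z)\ge\Lambda(\delta_j)/k.\tag{16}$$
A minimizer can therefore predict only classes with $\delta_j\le\delta_0$. This proves Fisher consistency when $\alpha\le\beta$.

Let $\alpha>\beta$, so that $\theta<1/2$. Consider $p=(q,1-q,0,\dots,0)$ with $\theta\le q\le1-\theta$. The functions $g_1$ and $g_2$ attain their minima over $\mathbb R$ at 1. Every other $g_l$ equals $B$ and vanishes on $(-\infty,0]$. Hence
$$z^\circ=(1,1,-1,0,\dots,0)$$
is a minimizer, and $S_p^*=\beta$. For $q=\theta$, it predicts class 1 and has excess error $1-2\theta=\delta_0>0$.

If $\theta<q<1-\theta$, then $g_l(0)>g_l(1)$ for $l=1,2$, and hence $g_l(x)>g_l(1)$ for all $x<1$. The set of minimizers is then
$$\mathcal M=\{z\in\mathcal Z:\ z_1,z_2\ge1,\ B(z_1)=B(z_2)=\beta,\ B(z_l)=0\text{ for }l\ge3\}.\tag{17}$$
This set does not depend on $q$, and $q$ may lie on either side of $1/2$.

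Finally, $\alpha\le\beta$ is equivalent to $\gamma\le\rho_2(k)/\{\rho_1(k)+\rho_2(k)\}$. Substituting (5) gives (10). □

### Proof of Theorem 2

*Part (a).* The lower bound follows from (16). For $p=e_2$ we have $S_p^*=0$ and $S_p(z^\circ)=\beta$, so $\Psi(1)\le\beta=\Lambda(1)$. Also $\Psi(0)=\Psi(\delta_0)=0$ by Theorem 1. Convexity gives $\Psi\le\Lambda$.

Suppose that $\rho_2(k/2)=\rho_2(k)$. Then $B(x)\ge\beta\min(2x,1)$ on $[0,1]$, so
$$J(z)\ge\beta\sum_l(1-p_l)\min(\bar z_l,1-\bar z_l).$$
Let $z_j$ be a largest coordinate and put $t=\bar z_j$. If $t\ge1/2$, the term $l=j$ gives $J(z)\ge\beta(1-p_j)(1-t)$. If $t<1/2$, then $J(z)\ge\beta\sum_l(1-p_l)\bar z_l\ge\beta(1-t)$.

Since $\Delta_j\le[\beta-wp_j]_+\le\beta(1-p_j)$, both cases give $J(z)\ge(1-t)\Delta_j$. By (15), $r_p(z)\ge\Delta_j\ge\Lambda(\delta_j)$. Thus $\Psi=\Lambda$.

*Part (b).* Here $\theta\ge1/2$. Let $\psi$ be the stated envelope. We proceed in four steps.

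The first step is to compute $S_p^*$. In a nonempty set $N$, every class other than a most probable one has $p_l\le1/2\le\theta$. By (14),
$$S_p(\mathbf 1_N)\ge w(1-\max_{l\in N}p_l)\ge w(1-p_{\max}).\tag{18}$$
Every integer point of $\mathcal Z$ clips to some such $\mathbf 1_N$. Lemma 1 and (14) now give $S_p^*=w(1-p_{\max})$.

The second step reduces the margins to finitely many cases. Let $z_j$ be a largest coordinate of $z\in\mathcal Z$. Decomposing $\bar z$ by its upper level sets gives $\bar z=\sum_Nc_N\mathbf 1_N$, where $c_N\ge0$ and every $N$ contains $j$. We have
$$\sum_Nc_N=\bar z_j\le1\le\sum_l\bar z_l=\sum_Nc_N|N|.$$
Choose $a\in[0,1]$ with $a\sum c_N+(1-a)\sum c_N|N|=1$. Then
$$\bar z=\sum_Nac_N\,\mathbf 1_N+\sum_N(1-a)c_N|N|\,\frac{\mathbf 1_N}{|N|}$$
is a convex combination. Since $S_p$ is concave on $[0,1]^k$ and $S_p(z)\ge S_p(\bar z)$, it suffices to prove
$$R(p,v):=S_p(v)-w(1-p_{\max})\ge\psi(p_{\max}-p_j)\tag{19}$$
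for $v=\mathbf 1_N$ and $v=\mathbf 1_N/|N|$, with $j\in N$.

The third step proves (19). Any $p$ is a convex combination of uniform distributions on its upper level sets. These sets share a class, so $p_{\max}$ is the same combination of their maxima. Thus $R(p,v)$ and $p_{\max}-p_j$ both decompose linearly. By convexity of $\psi$, we may assume that $p$ is uniform on a set $M$ of size $m$.

If $j\in M$, the right side of (19) is zero. The left side is nonnegative by (18), or because $v\in\mathcal Z$. Suppose then that $j\notin M$, so the right side is $\psi(1/m)\le\beta/m$.

- Let $v=\mathbf 1_N$. If $N=\{j\}$, then $R(p,v)=w/m$. Otherwise (14) and (18) give $R(p,v)=R(p,\mathbf 1_{N\setminus\{j\}})+\beta\ge\beta$. Both values are at least $\beta/m$.

- Let $v=\mathbf 1_N/\nu$ with $\nu=|N|\ge2$, and put $i=|M\cap N|\le\min(m,\nu-1)$. For $y\in N$, $\phi_1(v,y)=\ell_{\nu-1}$. For $y\notin N$, $\phi_1(v,y)=\alpha+\nu B(1/\nu)\ge w$. If $i=0$, then $R(p,v)\ge w/m\ge\beta/m$. Let $i\ge1$. The sequence $(\ell_i)$ is nondecreasing, because $\rho_1$ is nondecreasing and $\rho_2(x)/x$ is nonincreasing. Hence
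$$mR(p,v)\ge i\ell_i+(m-i)w-(m-1)w=d_i.$$
Convexity and $\psi(0)=0$ give $\psi(1/m)\le(i/m)\psi(1/i)\le d_i/m$.

This proves (19), and so $\Psi\ge\psi$.

The last step shows that the points are attained. The points $(0,0)$ and $(1,\beta)$ were treated in (a). Let $p$ be uniform on $\{2,\dots,i+1\}$, and let $z$ be uniform on $\{1,\dots,i+1\}$. Then $\delta_1=1/i$ and $r_p(z)=\ell_i-w(1-1/i)=d_i/i$. By convexity, $\Psi\le\psi$. The best linear constant is the slope of $\psi$ at zero, namely $\min\{\beta,d_1,\dots,d_{k-1}\}$.

It remains to evaluate this for (5). If $s\le1-k/2$, then $\ell_i=ki/(i+1)$ and $w=k-(1-\gamma)[k-1+s]_+$, which gives (12). If $s>1-k/2$, part (a) gives $c=\beta\le(1-\gamma)k/2$. Every term of the inner minimum in (12) is then at least $(1-\gamma)k/2$, so (12) holds again. For the convex loss with $\gamma\le1/2$, the same calculation gives $d_i=k/(i+1)$ and $c=1$. □

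### Proof of Theorem 3

Let $u_j$ be a largest margin, and put $g=u_j-\max_{l\ne j}u_l\ge0$. Then
$$S_p(u)\ge p_j\rho([1-g]_+)+(1-p_j)\rho(1+g),$$
with equality when all other margins are equal. The right side is concave in $g$ on $[0,1]$ and nondecreasing on $[1,\infty)$. Its minimum is therefore
$$\min\{\rho(1),(1-p_j)\rho(2)\}=\rho(1)-\rho(2)[p_j-\pi]_+.$$
Minimizing over $j$ gives $S_p^*$. Hence the least value of $r_p(u)$ among vectors with largest margin at $j$ is attained, and equals
$$\rho(2)\big([p_{\max}-\pi]_+-[p_j-\pi]_+\big)=\rho(2)\min\{\delta_j,[p_{\max}-\pi]_+\}.$$

If $\delta_j=\delta$, then $p_{\max}\ge\delta$ and $1\le kp_{\max}-\delta$. So $p_{\max}\ge\mu(\delta):=\max\{\delta,(1+\delta)/k\}$. This bound is attained. For $\delta\le1/(k-1)$, give each class other than $j$ probability $(1+\delta)/k$. For larger $\delta$, give $j$ probability zero, give one class probability $\delta$, and divide the remainder equally among the other $k-2$ classes.

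Taking $j=1$ in these examples, we see that $\Psi$ is the convex envelope of
$$\psi_0(\delta)=\rho(2)\min\{\delta,[\mu(\delta)-\pi]_+\}.$$
If $\pi>1/k$, then $\psi_0=\rho(2)[\mu-\pi]_+$. This function is convex and vanishes exactly on $[0,\min\{\pi,k\pi-1\}]$. If $\pi\le1/k$, then $\psi_0$ is concave on $[0,1/(k-1)]$ with $\psi_0(0)=0$, and it equals $\rho(2)(\delta-\pi)$ on $[1/(k-1),1]$. Replacing the first part by its chord gives the stated convex function. □

### Proof of Theorem 4

Put $\tau=(1-s)/k\ge1/k$. Call class $l$ *up* at $z'$ if $z_l'>\tau$, *down* if $z_l'<1-(k-1)\tau$, and *neutral* otherwise. The first two conditions are the indicators in (7), and they are mutually exclusive. Up to a constant, $Q_p(z\mid z')=k\sum_lq_l(z_l)$, where $q_l$ is continuous and has the following slopes.

| State of $l$ | on $(-\infty,0)$ | on $(0,1)$ | on $(1,\infty)$ |
|---|---|---|---|
| neutral | $-\gamma p_l$ | $1-\gamma-p_l$ | $(1-\gamma)(1-p_l)$ |
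| up | $-\gamma p_l-(1-\gamma)(1-p_l)$ | $-\gamma p_l$ | $0$ |
| down | $0$ | $(1-\gamma)(1-p_l)$ | $(1-\gamma)(1-p_l)+\gamma p_l$ |

If no class is up, then no class is down, because the coordinates of $z'$ sum to one. In that case $Q_p(\cdot\mid z')$ is the conditional loss of $G$.

Let $\xi(z\mid z')=Q_p(z\mid z')-\min_{\mathcal Z}Q_p(\cdot\mid z')$. Let $\Delta_j^0=k[\min(1-\gamma,p_{\max})-p_j]_+$, which is $\Delta_j$ for the loss $G$.

**Lemma 3** *If $j$ is not up at $z'$, then $\xi(z\mid z')\ge\Delta_j^0\bar z_j$ for all $z\in\mathcal Z$.*

*Proof* If no class is up, apply Lemma 2 to $G$. Otherwise, move the amount $[z_j]_+$ from coordinate $j$ to a class $l$ that is up. The function $q_l$ is nonincreasing, and $q_j$ has slope at least $1-\gamma-p_j$ on $(0,\infty)$. Hence $\xi(z\mid z')\ge k(1-\gamma-p_j)[z_j]_+$. Together with $\xi\ge0$, this proves the claim. □

Fix $x$. Let $z^t$ correspond to $f^t(x)$, and put $\xi_t=\xi(z^t\mid z^{t-1})$. No class is up at $z^0=(1/k,\dots,1/k)$.

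*Part (a).* Lemma 2 gives $\Delta_l^0\ge k(1-\gamma)\delta_l$, and the truncated loss has $\beta=k(1-\gamma)\min(1,\tau)$. Applying Lemma 3 at the first step at which $l$ becomes up, we obtain
$$\sum_{t<T}\xi_t\ge\beta\delta_l\qquad\text{for every }l\text{ that is up at }z^{T-1}.\tag{20}$$

Let $z_j^T$ be a largest coordinate. We claim that $\sum_{t\le T}\xi_t\ge\min(1,\beta)\delta_j$. There are four cases, according to the states at $z^{T-1}$.

1. If $j$ is up, use (20).
2. If no class is up, Theorem 2(b) for $G$ gives $\xi_T\ge\delta_j$.
3. If $j$ is not up and $z_j^T\ge2/k$, Lemma 3 gives $\xi_T\ge2(1-\gamma)\delta_j\ge\delta_j$.
4. Otherwise $j$ is not up, some $l\ne j$ is up, and $z_l^T\le z_j^T<2/k$. Move the amount $1/k$ from $j$ to $l$. Coordinate $j$ stays nonnegative, and coordinate $l$ stays below $3/k\le1$. The table gives
$$\xi_T\ge1-\gamma-p_j+\gamma p_l\ge\delta_j-\gamma\delta_l.$$
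Adding (20) and using $\beta\ge1-\gamma\ge\gamma$ gives $\sum_{t\le T}\xi_t\ge\delta_j$.

This proves the claim. Since $k(1-\gamma)>1$, we have $\min(1,\beta)=\min\{1,(1-\gamma)(1-s)\}$, and integration gives (13).

For sharpness, first take $T=1$, $f^1=0$ and $p$ uniform on $\{2,\dots,k\}$. Then $\varepsilon_1=\mathcal E(f^1)=1/(k-1)$, so the constant cannot exceed 1.

If $(1-\gamma)(1-s)<1$, then $\tau<1$. Take $T=2$, $p=e_2$ and, for small $\eta>0$,
$$z^1=(\tau+\eta,\,1,\,-\tau-\eta,\,0,\dots,0),\qquad z^2=(2,1,-2,0,\dots,0).$$
Then $\varepsilon_1=k(1-\gamma)(\tau+\eta)$. Exactly the classes 1 and 2 are up at $z^1$, so $z^2$ minimizes every $q_l$. Thus $\varepsilon_2=0$, while $\mathcal E(f^2)=1$. Letting $\eta\to0$ shows that the constant cannot exceed $(1-\gamma)(1-s)$.

*Part (b).* For $G$ we have $\delta_0=[2\gamma-1]_+$. If $\delta_j$ exceeds this value, then $\Delta_j^0>0$ by Lemma 2. When all $\xi_t$ vanish, Lemma 3 and induction give $z_j^t\le0$ for every $t\ge1$, so $j$ is not predicted. This proves the upper bound.

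For $\gamma>1/2$, take $p=(1-\gamma,\gamma,0,\dots,0)$ and $z^t=z^\circ$ for all $t\ge1$. Classes 1 and 2 are never down, and the other classes are never up. By the table, $z^\circ$ minimizes every $q_l$ at every step. Its excess error is $2\gamma-1$. □

### Proof of Theorem 5

By the majorization property of (7), $O_n(\hat f^t)$ is nonincreasing in $t$. Since $O_n(0)=k-1$, all functions under consideration lie in the ball $\|f\|\le R_n=\{(k-1)/\lambda\}^{1/2}$.

We use the following standard consequence of symmetrization, the Rademacher bound for kernel balls [4] and the vector contraction inequality [14]. If $F(v,x,y)$ is bounded, measurable, and Lipschitz in $v$ uniformly in $(x,y)$, then
$$E\sup_{\|f\|\le R_n}\big|(P_n-P)F(f(X),X,Y)\big|\le\frac{C(1+R_n)}{\sqrt n}\longrightarrow0.\tag{21}$$
Here $P$ denotes expectation over a new observation, and $C$ does not depend on $n$.

Let $y^*=y^*(x)$ be the Bayes class. Put $e=e_{y^*}$, $\Gamma(x)=\min_{l\ne y^*}\delta_l>0$ and $D(z,x)=\|\bar z-e\|_1\le k$.

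**Lemma 4** *Let $\gamma\le1/2$ and $z,z'\in\mathcal Z$. Then*
$$E\{G(\bar z,Y)-G(e,Y)\mid X=x\}\ge\tfrac k4\,\Gamma(x)D(z,x),\tag{22}$$
*and, for every label $y$,*
$$\phi_1(z,y\mid z')-\phi_1(e,y\mid z')\ge G(\bar z,y)-G(e,y)-k^3D(z',x).\tag{23}$$
*The last term of (23) may be omitted when $z'=z^0$.*

*Proof* Put $b=\sum_{l\ne y^*}\bar z_l$. Since $\sum_l\bar z_l\ge1$, we have $0\le1-\bar z_{y^*}\le b$, and so $D(z,x)\le2b$. The left side of (22) is
$$k\sum_{l\ne y^*}(1-\gamma-p_l)\bar z_l-k(1-\gamma-p_{\max})(1-\bar z_{y^*})\ \ge\ \sum_{l\ne y^*}\Delta_l^0\bar z_l\ \ge\ k(1-\gamma)\Gamma b.$$
This gives (22).

Up to a constant, $\phi_1(z,y\mid z')$ is a sum of nonnegative terms. The term for $y$ is $k\gamma[1-z_y]_+$, replaced by $k\gamma[z_y-1]_+$ if $y$ is down. The term for $j\ne y$ is $k(1-\gamma)[z_j]_+$, replaced by $k(1-\gamma)[-z_j]_+$ if $j$ is up.

At $e$ these terms sum to at most $k$, so the left side of (23) is at least $-k$. Since $G(\bar z,y)\le k(k-1)$, this proves (23) when $D(z',x)\ge1/k$.

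If $D(z',x)<1/k$, or if $z'=z^0$, then $y^*$ is not down and no other class is up. We compare term by term.

- An unreplaced term is not increased by clipping.
- If $y$ is down, then $y\ne y^*$. The increment of its term from $e$ to $z$ is nonnegative, while the corresponding increment in $G(\bar z,y)-G(e,y)$ is $-k\gamma\bar z_y\le0$.
- If $j\ne y$ is up, then $j=y^*$. Its increment is again nonnegative, while the corresponding increment of $G$ is $k(1-\gamma)(\bar z_j-1)\le0$.

Summing gives (23) without its last term. □

*Part (a).* Write $\hat z^t$ for the coordinates of $\hat f^t(X)$. Given $\eta>0$, choose $g\in\mathcal H^{k-1}$ whose coordinates $z_g$ satisfy $P\|z_g-e\|_1\le\eta$. The function $\phi_1(\cdot,y\mid z')$ is $k$-Lipschitz in the $\ell_1$ norm. Comparing $\hat f^t$ with $g$ in (8) gives
$$P_n\{\phi_1(\hat z^t,Y\mid\hat z^{t-1})-\phi_1(e,Y\mid\hat z^{t-1})\}+\lambda\|\hat f^t\|^2\le kP_n\|z_g-e\|_1+\lambda\|g\|^2.\tag{24}$$
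The right side is at most $k\eta+o_P(1)$. Since $\eta$ is arbitrary, the left side is at most $o_P(1)$.

We show by induction that $PD(\hat z^t,X)$ and $P_nD(\hat z^t,X)$ are $o_P(1)$ for each $t\ge1$. By (23) and (24),
$$P_n\{G(\overline{\hat z^t},Y)-G(e,Y)\}\le o_P(1).$$
For $t=1$ this uses the last sentence of Lemma 4, and for $t>1$ it uses the induction hypothesis. By (21) and (22), $P\{\Gamma D(\hat z^t,X)\}=o_P(1)$. For every $a>0$,
$$PD(\hat z^t,X)\le k\operatorname{pr}(\Gamma<a)+a^{-1}P\{\Gamma D(\hat z^t,X)\}.$$
Since $\Gamma>0$ almost surely, $PD(\hat z^t,X)=o_P(1)$. Another application of (21) gives the same for $P_n$, which completes the induction.

Whenever $D(z,x)<1/k$, the predicted class is $y^*$. Hence $\mathcal E(\hat f^T)\le kPD(\hat z^T,X)=o_P(1)$.

*Part (b).* In the present coordinates,
$$H(z,y)=k\gamma[1-(k-1)\tau-z_y]_++k(1-\gamma)\sum_{j\ne y}[z_j-\tau]_+.$$
Thus $H(z,y)\ge H(\bar z,y)\ge H(e,y)-kD(z,x)$. Since $\gamma_*\le1/2$, the proof of (a) applies. Combining this inequality with (24) for $t=1$ gives
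$$O_n(\hat f^1)\le P_n\{G(e,Y)-H(e,Y)\}+o_P(1)=PS^*_{p(X)}+o_P(1),$$
where the equality uses $S_p(e)=S_p^*$ from Theorem 2(b). By (21), $\mathcal E_{\phi_1}(f)=o_P(1)$ uniformly over all $f$ with $O_n(f)\le O_n(\hat f^1)$. Theorem 2 gives the same conclusion for $\mathcal E(f)$.

*Part (c).* Let $X$ be concentrated at a point where the kernel has a positive diagonal value, and let
$$p=\big((1-\delta)/2,\ (1+\delta)/2,\ 0,\dots,0\big).$$
Then $\theta<p_1<1-\theta$. Minimizing $O_n$ amounts to minimizing $S_{\hat p}(z)+\kappa\lambda\|kz-\mathbf 1\|_2^2$ over $\mathcal Z$, where $\hat p$ is the vector of label frequencies and $\kappa>0$ is a constant.

For the vectors $(q,1-q,0,\dots,0)$ with $\theta<q<1-\theta$, the minimal conditional loss is $\beta$. Hence the regret is affine in $q$, and it vanishes exactly on the closed convex set $\mathcal M$ of (17). With probability tending to one, both $\hat p$ and $2\hat p-p$ are of this form, and then $r_{\hat p}\ge r_p/2$. On this event, comparison with $z^\circ$ confines every penalized minimizer to a fixed bounded set.

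On that set, $r_p\ge c'\operatorname{dist}(\cdot,\mathcal M)$ for some $c'>0$. To see this, cover the set by finitely many simplices in $\mathcal Z$ on which $r_p$ is affine. Choose $c'$ so that the inequality holds at their vertices, and use convexity of the distance.

Projecting a penalized minimizer $\hat z$ onto $\mathcal M$ therefore lowers the objective by at least $(c'/2-C\lambda)\operatorname{dist}(\hat z,\mathcal M)$, for a constant $C$. For small $\lambda$ this forces $\hat z\in\mathcal M$, so $\hat z$ is the unique point of $\mathcal M$ with least penalty. Both $\mathcal M$ and the penalty are symmetric in the first two coordinates, so $\hat z_1=\hat z_2$. Class 2 is not predicted, and the excess error is at least $\delta$. The same $\hat z$ results when $p_1$ and $p_2$ are interchanged, so any other fixed tie-breaking rule fails for one of the two distributions. □
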